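# Classical Shadow Tomography with Fixed Entanglers: Global-Clifford Variance in Logarithmic Depth and Sharp Design Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Choi and You proposed collecting classical shadows with one fixed entangling unitary placed between two layers of random single-qubit gates. We study how closely such ancilla-free protocols can imitate globally random measurements on a large number $N$ of qubits. For $e^{-cN}\le\epsilon\le1/2$, there exists a fixed one-dimensional circuit of depth $O(\log(N/\epsilon))$ for which their unbiased estimator has variance at most $(3+\epsilon)\operatorname{Tr}O^2$, for every state and every traceless observable $O$. This matches the global Clifford bound without randomizing any entangling gate. We also find where the imitation must end. With one fixed entangler, the snapshots can approach a state 9-design in trace distance, but they are almost perfectly distinguishable from a 10-design for every entangler. Likewise, the local-unitary orbit of a single state can approach a 5-design, and never a 6-design. Both thresholds follow from an entropy criterion that covers any fixed number of entanglers, apart from possible cases of equality. The entanglers are obtained by the probabilistic method.

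## I. Introduction

Classical shadow tomography [1] turns copies of an unknown $N$-qubit state $\rho$ into classical records from which many observables can be predicted. Each copy is rotated by a random unitary $U$ and measured, and the outcome $b$ is stored as the snapshot $\hat\sigma=U^\dagger|b\rangle\langle b|U$. If $U$ is a global random Clifford unitary, every traceless observable $O$ has an unbiased estimator with variance at most $3\operatorname{Tr}O^2$. The price is a new deep circuit in every shot.

Hu, Choi and You [2] showed how to reconstruct $\rho$ from any tomographically complete ensemble that is invariant under single-qubit rotations. An economical example is their *sandwich protocol*, in which one fixed entangler sits between two layers of random single-qubit gates. Only one entangling operation then needs calibration. For a nine-qubit GHZ state, they observed a fidelity variance about ten times smaller than with Pauli measurements.

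Later work leaves two questions about this protocol open. First, can a fixed entangler attain the global Clifford variance? Logarithmic depth is known to suffice on average over states [3], in the worst case with a biased estimator [4], and in the worst case with the unbiased estimator, up to a constant factor [5]. All three schemes resample their entangling gates. Fixed entanglers have been optimized for Pauli strings of known support [6]. The fully fixed circuit of Ref. [7] uses $N$ ancillas and has the worst-case bound $2(2^N+1)\operatorname{Tr}O^2$.

Second, how much randomness can single-qubit gates supply at all? Convergence rates to designs have been studied for repeated fixed gates dressed with local randomness [8]. To our knowledge, the largest design order attainable with a given number of random layers was not known.

In this work we answer both questions. One fixed circuit of logarithmic depth matches the global Clifford bound, including its constant. In addition, each random single-qubit gate supplies at most an explicit amount of entropy $h(t)$ to $t$ copies of the snapshot. Shallow fixed entanglers attain the resulting threshold, so deeper entanglers cannot raise the design order.

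Section II states the results and evaluates them for a single entangler. Section III proves the lower bounds, and Sec. IV gives the construction. Section V discusses limitations. The appendices prove the two estimates on small patches that the construction needs.

## II. Theoretical Framework

### A. Snapshot ensembles with fixed entanglers

Let $F_1,\dots,F_r$ be fixed $N$-qubit unitaries. Let $V_1,\dots,V_r$ be layers of independent Haar-random single-qubit gates. We consider the prior snapshot ensemble

$$
\hat\sigma=|\phi\rangle\langle\phi|,\qquad |\phi\rangle=V_rF_r\cdots V_1F_1|a\rangle ,\tag{1}
$$

with three choices of the product state $|a\rangle$.

| Ensemble | State $a$ | $k(t)$ |
|---|---|---|
| Orbit | all zeros | $0$ |
| One-sided | uniform computational basis state | $\ln2$ |
| Two-sided | Haar-random product state | $\ln(t+1)$ |

In each case, the $t$-th moment of one input qubit is maximally mixed on a subspace of dimension $e^{k(t)}$. The last two ensembles describe running the inverse circuit on $\rho$ and measuring each qubit, in a fixed or a random basis. The sandwich protocol is the two-sided case with $r=1$.

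We write $\mathbb E$ for the prior average and $\mathbb E_\rho[\cdot]=2^N\mathbb E[\,\cdot\,\operatorname{Tr}\hat\sigma\rho]$ for the average over measurement records. The measurement channel and the unbiased estimator of Ref. [2] are

$$
\mathcal M[X]=2^N\,\mathbb E\,\hat\sigma\operatorname{Tr}(\hat\sigma X),\qquad \hat o=\operatorname{Tr}(\mathcal M^{-1}[O]\hat\sigma).
$$

Each Pauli string $P$ is an eigenoperator of $\mathcal M$, with eigenvalue $w_P=\mathbb E\langle\phi|P|\phi\rangle^2$ [9]. Throughout, *depth* refers to nearest-neighbor two-qubit gates on a line, without ancillas.

> **Theorem I.** There are constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $e^{-cN}\le\epsilon\le1/2$. There is an entangler of depth $O(\log(N/\epsilon))$ whose sandwich protocol has invertible $\mathcal M$ and satisfies
> $$\operatorname{Var}\hat o\le\mathbb E_\rho\,\hat o^2\le(3+\epsilon)\operatorname{Tr}O^2$$
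> for all states $\rho$ and all traceless Hermitian $O$. The single-qubit gates may be Haar random or uniformly random Clifford gates.

For higher moments, define

$$
\Delta_t=\tfrac12\big\|\mathbb E\,\hat\sigma^{\otimes t}-\mathbb E_{\rm Haar}\,\hat\sigma^{\otimes t}\big\|_1 .
$$

We say that the ensemble *approaches a $t$-design* if $\Delta_t\to0$ as $N\to\infty$.

In $(\mathbb C^2)^{\otimes t}$, the spin-$j$ representation has dimension $q_j$ and multiplicity $p_j$, where

$$
q_j=2j+1,\qquad p_j=\binom ti-\binom t{i-1}=\frac{q_j}{t+1}\binom{t+1}{i},\qquad i=\frac t2-j .\tag{2}
$$

Set

$$
g(t)=\sum_j\frac{p_jq_j}{2^t}\ln\frac{p_j}{q_j},\qquad h(t)=t\ln2-g(t).\tag{3}
$$

Below, $C$, $c$ and $\gamma$ denote positive constants that depend only on $t$ and $r$ and may change from line to line. Implied constants have the same dependence.

> **Theorem II.** Fix $t,r\ge1$ and one of the three ensembles.
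>
> (a) Suppose $k(t)+r\,h(t)>t\ln2$. For large $N$ and $e^{-cN}\le\epsilon\le1/2$, there are entanglers of depth $O(\log(N/\epsilon))$ with $\Delta_t\le\epsilon$.
>
> (b) Suppose $k(t)+r\,h(t)<t\ln2$. For all entanglers, of any depth,
> $$\Delta_t\ge1-\frac{k(t)+r\,h(t)}{t\ln2}-O(1/N).$$
> If $r=1$, then moreover $\Delta_t\ge1-Ce^{-\gamma N}$.

We will see that $[k(t)+r\,h(t)]/t$ is nonincreasing in $t$, so the criterion defines a single threshold.

### B. The example of a single entangler

For $r=1$, the condition in part (a) reads $g(t)<k(t)$. Equation (3) gives:

| $t$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $g(t)$ | −0.416 | −0.050 | 0.376 | 0.844 | 1.34 | 1.862 | 2.401 |

The closest comparison is

$$
g(10)=\frac{245\ln5+375\ln15+270\ln30+42\ln42-11\ln11}{1024}>2.401>2.398>\ln11 .
$$

Hence **the largest design order that can be approached is 5 for an orbit, 6 for the one-sided protocol, and 9 for the sandwich protocol.** Logarithmic depth attains each of these. At the next order, $\Delta_t\to1$ for every entangler.

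For many entanglers, the estimate $h(t)=\frac32\ln t+O(1)$ derived below gives the threshold $(\frac32+o(1))\,r\log_2r$, with $N\to\infty$ taken first. A cost of about $t/\log t$ gates per qubit is in line with counting bounds [10] and recent constructions [11]. Theorem II locates the threshold itself in the present model.

## III. Limits of Local Scrambling

### A. Entropy supplied by one random gate

**Lemma I.** Let $\psi$ be a pure state of a qubit and any other system, and let $V$ be Haar random on the qubit. Then

$$
S\big(\mathbb E\,(V\psi V^\dagger)^{\otimes t}\big)\le h(t),
$$

with equality when the qubit is maximally mixed.

*Proof.* Let $x$ and $y=1-x$ be the eigenvalues of the qubit's reduced state. In the Schmidt basis, the $t$ copies of the qubit have total spin $j$ and magnetic number $m$ with probability $p_jx^{t/2+m}y^{t/2-m}$. For different $m$, the accompanying vectors on the multiplicity space and the other system are orthogonal.

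The twirl removes coherences between different $j$ and makes each spin space maximally mixed. It therefore splits each of these probabilities into $q_j$ equal eigenvalues. The entropy is

$$
h_x=tH_2(x)-\mathbb E_x\ln(p_j/q_j),\tag{4}
$$

where $H_2$ is the binary entropy. In particular, $h_{1/2}=h(t)$.

For $x\ne y$, summing over $m$ shows that $i=t/2-j$ has probability

$$
\left[\binom ti-\binom t{i-1}\right]\frac{x^{t+1-i}y^i-x^iy^{t+1-i}}{x-y}.
$$

Under $i\mapsto t+1-i$, the bracket changes sign, while $\theta(i)=\ln[\binom{t+1}{i}/(t+1)]$ is unchanged. We may thus extend the sum to $0\le i\le t+1$ and keep only the first monomial. With $J\sim\mathrm{Bin}(t,x)$, this gives

$$
\mathbb E_x\ln\frac{p_j}{q_j}=\frac{x\,\mathbb E\,\theta(t-J)-y\,\mathbb E\,\theta(t-J+1)}{x-y}.
$$

Now $\theta(t-J)=\ln\binom tJ-\ln(J+1)$ and $\theta(t-J+1)=\ln\binom tJ-\ln(t-J+1)$. Substituting into Eq. (4) yields

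$$
h_x=H\big(\mathrm{Bin}(t,x)\big)+\frac{u(x)-u(y)}{x-y},\qquad u(x)=x\,\mathbb E_{J\sim\mathrm{Bin}(t,x)}\ln(J+1).\tag{5}
$$

The entropy of $\mathrm{Bin}(t,x)$ is concave in $x$ [12]. It is symmetric about $1/2$, so it is largest there.

For the second term, let $f(z)=z\ln z$. Then $(t+1)u(x)$ is the mean of $f$ under $\mathrm{Bin}(t+1,x)$. The third derivative of this polynomial is a nonnegative combination of third forward differences of $f$. These are negative, because $f'''<0$ on $(0,\infty)$. So $u'$ is concave.

The quotient in Eq. (5) is the mean of $u'$ over an interval centered at $1/2$, and is therefore at most $u'(1/2)$. Both terms are thus largest at $x=1/2$. ∎

Two properties of $h$ follow. First, $h(s)$ is the entropy of $s$ copies in a permutation-invariant family. Strong subadditivity makes it concave in $s$, with $h(0)=0$. Hence $h(s)/s$ is nonincreasing, as is $k(s)/s$.

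Second, Eq. (5) at $x=1/2$ gives

$$
h(t)=H\big(\mathrm{Bin}(t,\tfrac12)\big)+\mathbb E[f(J+1)-f(J)]=\tfrac32\ln t+O(1).
$$

*Proof of the first bound in Theorem II(b).* Let $\Theta_0=a$, and let $\Theta_1,\dots,\Theta_{rN}$ be the random gates. We may give them finitely supported distributions with the same $t$-th moments. Let the register $B$ hold $\hat\sigma^{\otimes t}$, which is pure given all the variables. The chain rule, independence and data processing give

$$
S(\mathbb E\hat\sigma^{\otimes t})=\sum_iI(\Theta_i;B\,|\,\Theta_{<i})\le\sum_iI(\Theta_i;B\,|\,\Theta_{\ne i}).
$$

The term $i=0$ on the right equals $Nk(t)$. In each other term, one random gate acts on a fixed pure state and is followed by a fixed unitary. Lemma I therefore gives

$$
S(\mathbb E\hat\sigma^{\otimes t})\le N[k(t)+r\,h(t)].
$$

Both moments are supported on the symmetric subspace. The Haar moment is maximally mixed there, with entropy $S_*=Nt\ln2-O(1)$. The Fannes–Audenaert inequality [13] implies $S_*-S(\mathbb E\hat\sigma^{\otimes t})\le\Delta_tS_*+\ln2$, which proves the bound. ∎

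### B. Rank bounds for a single entangler

Under a layer of single-qubit gates, the $t$-copy space splits into sectors $\mathbf j=(j_1,\dots,j_N)$. Each sector is a spin space of dimension $q_{\mathbf j}=\prod_iq_{j_i}$ tensored with a multiplicity space of dimension $p_{\mathbf j}=\prod_ip_{j_i}$. The local twirl $\mathcal T$ is the Hilbert–Schmidt projection onto operators of the form $\bigoplus_{\mathbf j}\mathbb 1_{q_{\mathbf j}}\otimes z_{\mathbf j}$.

*Proof of the second bound in Theorem II(b).* For $r=1$, the moment $\mathbb E\hat\sigma^{\otimes t}$ is the twirl of a state of rank $e^{Nk(t)}$. Each $z_{\mathbf j}$ arises by tracing out the spin space, so its rank is at most $e^{Nk(t)}q_{\mathbf j}$. Thus

$$
\operatorname{rank}\mathbb E\hat\sigma^{\otimes t}\le2^{Nt}\sum_{\mathbf j}\frac{p_{\mathbf j}q_{\mathbf j}}{2^{Nt}}\min\Big\{1,\;e^{Nk(t)}\frac{q_{\mathbf j}}{p_{\mathbf j}}\Big\}.
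$$

Under the displayed weights, $\ln(p_{\mathbf j}/q_{\mathbf j})$ is a sum of $N$ independent bounded variables with mean $g(t)>k(t)$. Hoeffding's inequality bounds the rank by $C2^{Nt}e^{-\gamma N}$. The Haar moment has operator norm at most $t!\,2^{-Nt}$, so it assigns weight at most $Ce^{-\gamma N}$ to this support. ∎

A rank bound also constrains the tails of the estimator. With global Haar measurements, each fixed moment of the fidelity estimator is bounded independently of $N$. No sandwich protocol has this property.

**Proposition I.** For every sandwich protocol with invertible $\mathcal M$, there is a pure state $\psi$ such that $\mathbb E_\rho\,\hat o^{16}\ge1.27^N$ for $\rho=O=|\psi\rangle\langle\psi|$.

*Proof.* Consider the vectors $v_\phi=(\mathcal M^{-1/2}[\hat\sigma])^{\otimes8}\otimes|\phi\rangle$. They have bidegree $(9,8)$ in each input qubit state. They are homogeneous of degree 17 in the four real coordinates of each $SU(2)$ gate of $V_1$. Their span therefore has dimension at most $\big(10\cdot9\cdot\binom{20}3\big)^N=102600^N$.

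Taking the superoperator trace of $\mathcal M^{-1}\mathcal M$ gives $\mathbb E\operatorname{Tr}(\hat\sigma\mathcal M^{-1}[\hat\sigma])=2^N$. By Jensen's inequality, $\mathbb E\|v_\phi\|^2\ge2^{8N}$.

Draw $\psi$ independently from the prior ensemble, and apply $\operatorname{Tr}X^2\ge(\operatorname{Tr}X)^2/\operatorname{rank}X$ to $X=\mathbb E\,v_\phi v_\phi^\dagger$. This gives

$$
\mathbb E_\psi\mathbb E_\rho\,\hat o^{16}=2^N\,\mathbb E|\langle v_\phi,v_\psi\rangle|^2\ge(2^{17}/102600)^N\ge1.27^N.\qquad∎
$$

### C. Necessity of logarithmic depth

For completeness, we include a light-cone argument of a standard kind. Suppose a locally scrambled ensemble of depth-$L$ circuits satisfies $\mathbb E_\rho\hat o^2\le\Lambda\operatorname{Tr}O^2$ for all $\rho$ and all traceless $O$, with $\Lambda\ge1$. Taking $O=P$ and $\rho$ maximally mixed shows that the probability distribution $2^{-N}w_P$ is pointwise at least $4^{-N}/\Lambda$.

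This distribution is a mixture of the outcome distributions of Bell measurements on $|\phi\rangle|\bar\phi\rangle$. Choose $\lfloor N/(6L+2)\rfloor$ intervals of length $l=4L+2$, separated by $2L$ sites. Given $\phi$, their outcomes are independent.

At most $2L$ gates cross the ends of an interval $I$, so its reduced state $\phi_I$ has rank at most $2^{4L}$. The outcome on $I$ is then the identity with probability $2^{-l}\operatorname{Tr}\phi_I^2\ge4\cdot4^{-l}$.

Put $\mu=\lfloor N/(6L+2)\rfloor4^{-l}$, and consider the event that at most $2\mu$ intervals give the identity. Under the uniform distribution, its probability is at least $1/2$ by Markov's inequality. Under $2^{-N}w_P$, it is at most $e^{-\mu/2}$ by Chernoff's bound. Hence $\Lambda\ge e^{\mu/2}/2$, and bounded $\Lambda$ forces $L=\Omega(\log N)$. At fixed $\epsilon$, the depth in Theorem I has the optimal order.

## IV. Construction of Shallow Fixed Entanglers

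### A. Circuit structure

We build the entanglers from small patches. Gluing random patches into a design is due to Refs. [4, 14], and gluing through entangled states, with error controlled by their purity, appears in Ref. [15]. The new ingredient is that a *fixed* patch circuit with random single-qubit gates can replace a random patch.

1. Divide the line into $m=\lfloor N/n\rfloor$ patches, each with between $n$ and $2n$ qubits.
2. At each boundary, pair the last $\ell$ qubits of one patch with the first $\ell$ of the next. Apply Hadamard gates and then a controlled-$Z$ gate to each pair. With swaps, this takes depth $O(\ell)$.
3. Complete $F_1$ by applying a fixed circuit $G_1$ to each patch. For $i\ge2$, let $F_i$ consist of a fixed circuit $G_i$ on each patch. These circuits may depend on the patch.

The boundary qubits of a patch form its *port*, of dimension $K\le4^\ell$. After step 2, the patch acts on its port by the random isometry

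$$
A=V_rG_r\cdots V_1G_1(\mathbb 1_K\otimes|a'\rangle),\tag{6}
$$

where $a'$ is the input on its remaining qubits. These isometries are independent of one another and of the states on the boundaries. We write $\mathbb E_{\rm id}$ for the average in which each $A$ is replaced by a Haar-random isometry.

The next two statements concern a patch of $n\ge C\ell$ qubits, with $\ell\ge1$. They are proved in the appendices.

**Proposition II.** If $k(t)+r\,h(t)>t\ln2$, there are $G_1,\dots,G_r$ of depth $O(n)$ such that the channel $X\mapsto\mathbb E\,A^{\otimes t}XA^{\dagger\otimes t}$ is within $Ce^{C\ell-\gamma n}$ of its ideal counterpart in diamond norm.

**Proposition III.** In the two-sided case with $r=1$, there is a $G_1$ of depth $O(n)$ such that

$$
\big|\mathbb E|f(A)|^2-\mathbb E_{\rm id}|f(A)|^2\big|\le C\,4^{7\ell}(3/4)^n\;\mathbb E_{\rm id}|f(A)|^2
$$

for every polynomial $f$ that is homogeneous of degree 2 in the entries of $A$ and degree 1 in their conjugates.

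Proposition III controls mixed moments in relative error. Ref. [5] showed that such control gives unbiased variance bounds, whereas an ordinary approximate design need not.

Set $\xi=\epsilon/50$, $\ell=\lceil C_1\ln(N/\epsilon)\rceil$ and $n=C_2\ell$, with large integer constants $C_1,C_2$. The hypotheses of the theorems ensure $n\le N$. The error in either proposition is then at most $\xi/(2m)$ on every patch, and the depth is $O(\log(N/\epsilon))$.

### B. Gluing the patches

Let $\varrho$ be the reduced state on one side of a boundary after step 2, and let $\eta=\mathbb E\operatorname{Tr}\varrho^2$. For computational basis inputs, $\eta=2^{-\ell}$. For Haar-random inputs, a pair with polar angles $\vartheta,\vartheta'$ before the controlled-$Z$ gate acquires purity $1-\frac12\sin^2\vartheta\sin^2\vartheta'$. Hence $\eta=(7/9)^\ell$.

On a patch of dimension $D$, the Weingarten formula [16] reads

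$$
\mathbb E_{\rm id}\,A^{\otimes t}XA^{\dagger\otimes t}=\sum_{\pi,\tau\in S_t}\mathsf{Wg}(\pi\tau^{-1},D)\operatorname{Tr}(\tau^{-1}X)\,\pi,
$$

with $D^t\mathsf{Wg}(\pi,D)=\delta_{\pi,e}+O(1/D)$.

The boundary between patches $i$ and $i+1$ contributes the mean of $\prod\operatorname{Tr}\varrho^{\,\text{length}}$, where the product runs over the cycles of $\tau_i^{-1}\tau_{i+1}$. This factor is 1 if $\tau_i=\tau_{i+1}$ and lies in $[0,\eta]$ otherwise.

The moment is therefore given by a chain of $2m-1$ matrices, each within $C(\eta+2^{-n})$ of the identity entrywise. Expanding around the identity gives

$$
2^{Nt}\,\mathbb E_{\rm id}\hat\sigma^{\otimes t}=\sum_{\boldsymbol\pi\in S_t^m}\omega_{\boldsymbol\pi}\bigotimes_i\pi_i,\tag{7}
$$

$$
\sum_{\boldsymbol\pi}\big|\omega_{\boldsymbol\pi}-\mathbf 1[\pi_1=\dots=\pi_m]\big|\le t!\Big[\big(1+C(\eta+2^{-n})\big)^{2m}-1\Big]\le\xi .\tag{8}
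$$

*Proof of Theorem II(a).* Each permutation operator has trace norm $2^{Nt}$. By Eqs. (7) and (8), the ideal moment is within $\xi+O(2^{-N})$ of the Haar moment in trace norm. Replacing the ideal patches one at a time by those of Proposition II adds at most $\xi/2$. Hence $\Delta_t\le\epsilon$. ∎

For Theorem I we also need a lower bound on the coefficients at $t=2$. Label $\boldsymbol\pi$ by the set $R$ of patches that carry a swap. Let $|\partial R|$ count the boundaries between $R$ and its complement $\bar R$. The exact Weingarten function for $t=2$ gives

$$
\omega_R=\prod_i(1-D_i^{-2})^{-1}\sum_{R'}\eta^{|\partial R'|}\prod_{i\in R\ominus R'}\Big(-\frac1{D_i}\Big),
$$

where $D_i$ is the dimension of patch $i$ and $\ominus$ is the symmetric difference. Changing the membership of one patch changes $|\partial R|$ by at most 2. Therefore

$$
\omega_R\ge\eta^{|\partial R|}\big[2-(1+\eta^{-2}2^{-n})^m\big]\ge(1-\xi)\,\eta^{2|\bar R|}.\tag{9}
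$$

### C. Variance estimation

*Proof of Theorem I.* Use the patches of Proposition III. For any operator $X$ and vector $v$, the function $\langle\phi|X|\phi\rangle\langle v|\phi\rangle$ has bidegree $(2,1)$ in each patch isometry. Replace the patches one at a time, and then decompose $\rho$ into pure states. For Hermitian $X$, this gives

$$
1-\xi\le\frac{\mathbb E\,(\operatorname{Tr}\hat\sigma X)^2\operatorname{Tr}\hat\sigma\rho}{\mathbb E_{\rm id}(\operatorname{Tr}\hat\sigma X)^2\operatorname{Tr}\hat\sigma\rho}\le1+\xi .\tag{10}
$$

Let $d_{\bar R}$ be the total dimension of the patches in $\bar R$. Take $\rho$ maximally mixed and $X=P$ in Eq. (10). For every $R$ containing the support of $P$,

$$
2^Nw_P\ge(1-\xi)\sum_{R'\supseteq\operatorname{supp}P}\omega_{R'}d_{\bar R'}\ge(1-\xi)^2\eta^{2|\bar R|}d_{\bar R}\ge(1-\xi)^2\sqrt{d_{\bar R}} .\tag{11}
$$

The second step uses Eq. (9), which also shows that all terms are positive. The third uses $2^n\ge\eta^{-4}$. In particular, $\mathcal M$ is invertible.

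Write $O=\sum_Po_PP$ and $Y=2^{-N}\mathcal M^{-1}[O]$. Equation (11) bounds every partial trace of $Y$ over whole patches:

$$
\|\operatorname{Tr}_{\bar R}Y\|_2^2=d_{\bar R}\,2^N\sum_{\operatorname{supp}P\subseteq R}\frac{o_P^2}{(2^Nw_P)^2}\le(1-\xi)^{-4}\operatorname{Tr}O^2 .\tag{12}
$$

By Eqs. (7) and (10),

$$
\mathbb E_\rho\hat o^2\le(1+\xi)\sum_{\boldsymbol\pi\in S_3^m}\omega_{\boldsymbol\pi}\operatorname{Tr}\Big[\Big(\bigotimes_i\pi_i\Big)(Y\otimes Y\otimes\rho)\Big].
$$

In each trace, first contract the indices that join an operator to itself. This takes partial traces over whole patches. After regrouping the remaining indices, the expression has the form $\operatorname{Tr}(M_1M_2M_3)$, so its modulus is at most the product of three Hilbert–Schmidt norms. Reduced states of $\rho$ have norm at most 1. By Eq. (12), each trace is at most $(1-\xi)^{-4}\operatorname{Tr}O^2$ in modulus.

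Since $\operatorname{Tr}Y=0$, the traces for the six constant choices of $\boldsymbol\pi$ sum to $\operatorname{Tr}Y^2+2\operatorname{Tr}\rho Y^2\le3\operatorname{Tr}Y^2$. Equation (8) now gives

$$
\mathbb E_\rho\hat o^2\le\frac{(1+\xi)(3+\xi)}{(1-\xi)^4}\operatorname{Tr}O^2\le(3+\epsilon)\operatorname{Tr}O^2 .
$$

Only moments up to third order of the single-qubit gates were used. The single-qubit Clifford group is a unitary 3-design [17], so it gives the same result. ∎

## V. Summary and Discussions

One fixed shallow entangler is enough for the worst-case variance bound of global Clifford shadows. The limits of the sandwich protocol appear in higher moments. Its snapshots cannot approach a 10-design, and some fidelity estimator always has an exponentially large 16th moment.

Our entanglers are drawn once at random and then frozen. The constants are not optimized, and Theorem I does not cover the particular CNOT and Rydberg entanglers simulated in Ref. [2]. We also do not address the classical cost of evaluating $\mathcal M^{-1}$ exactly.

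The design thresholds concern states and trace distance. The analogous thresholds for relative error and for unitary designs remain open, as do possible equality cases of Theorem II for $r\ge2$. It would also be useful to know whether Theorem I holds for the one-sided protocol.

## Appendix A: Completely traceless components

Let $D=2^n$, and view an operator on $(\mathbb C^D)^{\otimes t}$ as a tensor with $t$ ket legs and $t$ bra legs. A *matching* $\alpha$ pairs $|\alpha|$ ket legs with $|\alpha|$ bra legs. Let $c_\alpha$ contract these pairs, and let $\iota_\alpha=D^{-|\alpha|}c_\alpha^\dagger$ insert $\mathbb 1/D$ on each pair.

Both maps intertwine conjugation by tensor powers of any unitary. The map $c_\alpha$ does not increase the trace norm, and $\iota_\alpha$ preserves it. Call $X$ *completely traceless* if $c_\alpha X=0$ for all $\alpha\ne\emptyset$. Let $\mathcal P_s$ be the orthogonal projection onto such operators on $s$ copies.

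The following decomposition is classical. We need it with norm bounds.

**Lemma II.** For $D\ge C$, every $X$ on $t$ copies can be written as $\sum_\alpha\iota_\alpha X_\alpha$, where each $X_\alpha$ is completely traceless and

$$
\|X_\alpha\|_p\le C\max_{|\beta|=|\alpha|}\|c_\beta X\|_p\qquad(p=1,2).
$$

Moreover, $\|\mathcal P_tX\|_1\le C\|X\|_1$.

*Proof.* The orthogonal complement of the completely traceless operators is spanned by the ranges of the $\iota_\alpha$ with $|\alpha|=1$. Induction on $t$ gives the decomposition.

Fix $\beta$, put $s=t-|\beta|$, and consider $\mathcal P_sc_\beta\iota_\alpha X_\alpha$. It vanishes if the diagram joins two legs of $X_\alpha$, or if it joins two external legs. One of these must happen when $|\alpha|\ne|\beta|$. In the remaining cases, it equals $X_\alpha$ with its ket legs and its bra legs permuted, multiplied by $D^{\text{loops}-|\alpha|}$. This factor is 1 if $\alpha=\beta$ and at most $1/D$ otherwise.

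Such permutations preserve Schatten norms. For large $D$, the triangle inequality therefore gives

$$
\max_{|\alpha|=t-s}\|X_\alpha\|_p\le2\max_{|\beta|=t-s}\|\mathcal P_sc_\beta X\|_p .
$$

This proves the case $p=2$. For $p=1$, it remains to bound $\mathcal P_s$ in trace norm. That follows by induction from the last inequality and $\mathcal P_tX=X-\sum_{\alpha\ne\emptyset}\iota_\alpha X_\alpha$. ∎

We write $\mathcal G(Y)=G^{\otimes s}YG^{\dagger\otimes s}$.

**Lemma III.** For large $n$, there is a distribution on circuits $G$ of depth $O(n)$ such that, for $1\le s\le t$:

(a) $\mathbb E_G\|\Pi\,\mathcal G(Y)\,\Pi\|_1\le CD^{-s}\operatorname{Tr}\Pi\;\|Y\|_1$ for every projector $\Pi$ and every $Y$;

(b) $\mathbb E_G|\operatorname{Tr}L^\dagger\mathcal G(Y)|^2\le CD^{-2s}\|L\|_2^2\|Y\|_2^2$ for every $L$ and every completely traceless $Y$.

*Proof.* First let $G$ be Haar random. The completely traceless operators form an orthogonal sum of at most $C$ irreducible representations of $U(D)$, labeled by pairs of partitions of $s$ [18]. By Weyl's dimension formula, each has dimension at least $cD^{2s}$. Schur orthogonality and Cauchy–Schwarz give (b).

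Similarly, $(\mathbb C^D)^{\otimes s}$ is a sum of at most $C$ irreducible representations of dimension at least $cD^s$. Hence $\mathbb E_G\|\Pi G^{\otimes s}v\|^2\le CD^{-s}\operatorname{Tr}\Pi$ for unit vectors $v$. The singular value decomposition of $Y$ and Cauchy–Schwarz give (a).

For fixed $t$, random nearest-neighbor circuits of depth $O(n+\log(1/\delta))$ reproduce the $2t$-fold Haar twirl within $\delta$ in diamond norm [10]. Take $\delta=D^{-3t}$. The vector estimate changes by at most $\delta$. The left side of (b) changes by at most $\delta\|L\|_\infty^2\|Y\|_1^2\le\delta D^s\|L\|_2^2\|Y\|_2^2$. Both errors are absorbed into $C$. ∎

Now apply Lemma II to a patch. For a matrix unit $e$ on $t$ copies of the port, set

$$
X=e\otimes\mathbb E(|a'\rangle\langle a'|)^{\otimes t}.
$$

A contraction of $e$ is a matrix unit or zero. A contraction of the input moment is a lower input moment. So for $s=t-|\alpha|\ge1$,

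$$
\|X_\alpha\|_1\le C,\qquad\|X_\alpha\|_2^2\le Ce^{-(n-2\ell)k(s)} .\tag{A1}
$$

The components with $|\alpha|=t$ are invariant under every unitary. Every other $X_\alpha$ is orthogonal to all permutation operators, so its Haar average vanishes. Thus

$$
(\mathbb E-\mathbb E_{\rm id})\,A^{\otimes t}eA^{\dagger\otimes t}=\sum_{|\alpha|<t}\iota_\alpha\,\mathcal T\mathcal G_r\cdots\mathcal T\mathcal G_1X_\alpha .\tag{A2}
$$

## Appendix B: Proof of Proposition II

We combine a typical subspace with a second moment, as in decoupling [19]. Truncating each term of a decomposition separately parallels Ref. [20].

Draw $G_1,\dots,G_r$ independently from Lemma III. The diamond norm is at most the sum of the trace norms of Eq. (A2) over the $K^{2t}\le e^{C\ell}$ matrix units. It therefore suffices to prove $\mathbb E_G\|Z_r\|_1\le Ce^{C\ell-\gamma n}$, where

$$
Z_0=X_\alpha,\qquad Z_i=\mathcal T\mathcal G_iZ_{i-1}
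$$

are completely traceless operators on $s$ copies, with $1\le s\le t$.

By the monotonicity shown in Sec. III A, we can choose $\delta>0$ such that $k(s)+r[h(s)-\delta]>s\ln2$ for all these $s$. Let $\Pi$ project onto the sectors with $p_{\mathbf j}/q_{\mathbf j}\le e^{n[g(s)+\delta]}$. Hoeffding's inequality gives $D^{-s}\operatorname{Tr}\Pi^\perp\le e^{-\gamma n}$.

The map $\mathcal T'(\cdot)=\mathcal T(\Pi\cdot\Pi)$ is an orthogonal projection on operator space. Its rank is

$$
\sum_{\mathbf j\text{ in }\Pi}p_{\mathbf j}^2\le e^{n[g(s)+\delta]}\sum_{\mathbf j}p_{\mathbf j}q_{\mathbf j}=D^{2s}e^{-n[h(s)-\delta]} .\tag{B1}
$$

Define $Y_0=Z_0$ and $Y_i=\mathcal P_s\mathcal T'\mathcal G_iY_{i-1}$. These operators are completely traceless, and $\|Y_i\|_1\le C$ by Lemma II. Since $\mathcal T$ removes coherences between sectors,

$$
Z_i-Y_i=\mathcal T\mathcal G_i(Z_{i-1}-Y_{i-1})+\mathcal P_s\mathcal T\big(\Pi^\perp\mathcal G_i(Y_{i-1})\Pi^\perp\big).
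$$

The operator $Y_{i-1}$ is independent of $G_i$. Lemma III(a) and induction therefore give $\mathbb E_G\|Z_r-Y_r\|_1\le Ce^{-\gamma n}$.

Next, sum Lemma III(b) over an orthonormal basis of the range of $\mathcal T'$. By Eq. (B1),

$$
\mathbb E_G\|Y_i\|_2^2\le Ce^{-n[h(s)-\delta]}\,\mathbb E_G\|Y_{i-1}\|_2^2 .
$$

Combining this with Eq. (A1) and $\|Y_r\|_1^2\le D^s\|Y_r\|_2^2$ yields

$$
\mathbb E_G\|Y_r\|_1^2\le Ce^{C\ell}\exp\Big(-n\big\{k(s)+r[h(s)-\delta]-s\ln2\big\}\Big).
$$

The expression in braces is positive. So the diamond-norm bound holds in expectation, and hence for some fixed $G_1,\dots,G_r$. ∎

## Appendix C: Proof of Proposition III

Let $A_\mu$ denote the orthonormal columns of $A$. On $\mathbb C^D\otimes\mathbb C^D\otimes\overline{\mathbb C^D}$, let $Q$ project onto the vectors annihilated by contracting the third factor with either of the first two. Pairing $A_\mu\otimes A_\nu\otimes\bar A_\lambda$ with a vector in the kernel of $Q$ gives a linear function of $A$, because $A^\dagger A=\mathbb 1$. Hence

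$$
f(A)=D^{3/2}\sum_{\mu\nu\lambda}\langle T_{\mu\nu\lambda}|A_\mu A_\nu\bar A_\lambda\rangle+D^{1/2}\sum_\mu\langle v_\mu|A_\mu\rangle,\qquad QT_{\mu\nu\lambda}=T_{\mu\nu\lambda}.
$$

We may take $T$ to be symmetric under exchanging $\mu,\nu$ together with the first two tensor factors.

**The ideal average.** Expand $\mathbb E_{\rm id}|f|^2$ with the Weingarten formula. The linear part gives $\|v\|^2$. The cross terms vanish, because each contracts two legs of $T$.

In the cubic part, only two pairings of the output legs survive $Q$. When the port indices are paired in the same way, these give $(2+O(1/D))\|T\|^2$ in total. The other port pairings contribute at most $CK^3\|T\|^2/D$ in modulus. Since $n\ge C\ell$,

$$
\mathbb E_{\rm id}|f|^2\ge\|T\|^2+\|v\|^2 .\tag{C1}
$$

**The deviation.** The difference $(\mathbb E-\mathbb E_{\rm id})|f|^2$ is a Hermitian form in $(T,v)$. The local twirl annihilates traceless one-copy operators. So the block quadratic in $v$ vanishes, as do the terms with $s=1$ in Eq. (A2).

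At most $3K^6$ blocks remain. Up to adjoints, they are

$$
E_{33}=D^3\,Q\,(\mathbb E-\mathbb E_{\rm id})\big[|A_\mu A_\nu\bar A_\lambda\rangle\langle A_{\mu'}A_{\nu'}\bar A_{\lambda'}|\big]\,Q,
$$

$$
E_{31}=D^2\,Q\,(\mathbb E-\mathbb E_{\rm id})\big[|A_\mu A_\nu\bar A_\lambda\rangle\langle A_{\mu'}|\big].
$$

Draw $G=G_1$ from Lemma III with $t=3$. We first derive an operator-norm estimate.

Let $Z=\mathcal T\mathcal GX_\alpha$ act on $s$ copies, and let $Z'$ be either $Z$ or its partial transpose on one copy. The defining representation of $SU(2)$ is equivalent to its conjugate. So in both cases $Z'=\bigoplus_{\mathbf j}\mathbb 1_{q_{\mathbf j}}\otimes z_{\mathbf j}$ in a suitable fixed basis.

Each of the $p_{\mathbf j}^2$ entries of $z_{\mathbf j}$ has the form $\operatorname{Tr}L^\dagger\mathcal G(X_\alpha)$ with $\|L\|_2^2\le1/q_{\mathbf j}$. Using $\|Z'\|_\infty^2\le\sum_{\mathbf j}\|z_{\mathbf j}\|_2^2$, Lemma III(b) and Eq. (A1), we obtain

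$$
D^{2s}\,\mathbb E_G\|Z'\|_\infty^2\le C(s+1)^{2\ell}\Big(\frac1{s+1}\sum_j\frac{p_j^2}{q_j}\Big)^n .\tag{C2}
$$

The base is $(\frac13+1)/3=4/9$ for $s=2$, and $(\frac14+2)/4=9/16$ for $s=3$.

The block $E_{33}$ is obtained from Eq. (A2) at $t=3$ by transposing the third copy, multiplying by $D^3$ and compressing with $Q$. Its terms are of three kinds.

- The term $\alpha=\emptyset$ is bounded by Eq. (C2) with $s=3$.
- If $|\alpha|=1$ and the paired legs lie on the same side after the transpose, $Q$ annihilates the term.
- If $|\alpha|=1$ and the paired legs lie on opposite sides, the term before compression is $D^2\,\mathbb 1\otimes Z'$, up to permutations of factors. It is bounded by Eq. (C2) with $s=2$.

Hence $\mathbb E_G\|E_{33}\|_\infty\le C4^\ell(3/4)^n$.

Before applying $Q$, the block $E_{31}$ is a rearrangement of the entries of $D^2\mathcal T\mathcal GX_\emptyset$ at $t=2$. It intertwines $V$ with $V\otimes V\otimes\bar V$ for $V\in SU(2)^{\otimes n}$. This group acts irreducibly on $\mathbb C^D$, so all $D$ singular values are equal. On two copies, $\mathcal T$ has rank $2^n=D$. Lemma III(b) and Eq. (A1) then give

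$$
\mathbb E_G\|E_{31}\|_\infty^2\le D^3\,\mathbb E_G\|\mathcal T\mathcal GX_\emptyset\|_2^2\le C\,3^{-(n-2\ell)} .
$$

Summing over the blocks, the Hermitian form has expected operator norm at most $CK^64^\ell(3/4)^n\le C4^{7\ell}(3/4)^n$. Some fixed $G$ satisfies this bound. Together with Eq. (C1), this proves the proposition for all $f$ at once. ∎
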